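# A common generalization of the path-block-cycle and suspended-tree facets of the equicut polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equicut polytope of $K_{2p+1}$ is the convex hull of the cuts whose shores have $p$ and $p+1$ nodes. We introduce a class of valid inequalities built from a suspended tree, further trees attached to it, and any number of disjoint chorded odd cycles. Under explicit conditions on the tree, the attachments and the cycle lengths, they define facets of the equicut polytope and yield facets of the cut polytope. These facets include all the path-block-cycle and suspended-tree facets of de Souza and Laurent (1995), and they answer two questions of those authors. In particular, for every $k\ge1$, the suspension of any tree on $p+1-k$ nodes other than a star, together with a disjoint complete graph on $2k+1$ nodes, supports a facet. Finally we show that, for $p\ge4$, the largest number of connected components in the support of any facet of the equicut polytope is exactly $\lceil p/2\rceil$.

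## 1. Introduction

Consider the complete graph $K_n=(V,E)$ with $n=2p+1$. For $U\subseteq V$, the *cut* $\delta(U)$ consists of the edges with exactly one end in $U$. It is an *equicut* if its *shores* $U$ and $V\setminus U$ have $p$ and $p+1$ nodes, in either order. The convex hulls of the incidence vectors of the cuts and of the equicuts are the *cut polytope* $P_C(K_n)$ and the *equicut polytope* $P_{EC}(K_n)$.

Finding an equicut of minimum weight is NP-hard [11], and cutting plane methods for it depend on knowing facets of $P_{EC}(K_n)$. Their study began with Conforti, Rao and Sassano [3] and continued with Deza, Fukuda and Laurent [8]. The case of an even number of nodes reduces to the odd case [3].

The *support* of an inequality is the graph formed by the edges with nonzero coefficient. A basic result of [3] is that $x(C)\ge2$ defines a facet when $C$ is a cycle on $p+2$ nodes. De Souza and Laurent [7] extended it in two separate ways.

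* Their *path-block-cycle* facets replace every second edge of a cycle by $r$ parallel paths [7, Theorem 3.4].
* Their *suspended-tree* facets, based on an idea of Boros and Hammer [2], replace the cycle by a tree with an apex. The tree has $p+1$ nodes, or $p$ nodes if a disjoint triangle is added, or $p-1$ nodes if a disjoint chorded pentagon is added [7, Theorems 4.3, 4.5, 4.7].

The last two supports are disconnected, which cannot happen for a facet of the cut polytope [4].

In [7, Section 6] they suggested that the second list continues, with the tree losing one node and the complete component gaining two at each step. They did not know the coefficients in general, and reported that de Souza [6] had found the member with a seven-node component. They also asked about combining path-block-cycles with triangles or chorded pentagons, for which [6] has small examples. We know [6] only through this account. Both classes are presented for the cut polytope in [9, Chapter 30]. Related inequalities for capacitated partitioning, edge-weighted clique and uniform cut polytopes are studied in [10, 12, 13]. We know of no general answer to either question.

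Our results are as follows.

1. Theorem 3.6 gives one class of facets containing the four theorems of [7] just cited. The cycle of a path-block-cycle may be any suspended tree on at least four nodes, and its paths may be trees of different sizes. These may be attached at arbitrary pairs of nodes, subject to a degree condition. Chorded odd cycles of suitably bounded length may be added as further components. This answers the second question (Corollary 3.7), and gives facets of the cut polytope (Theorem 3.8).
2. Theorem 4.1 determines exactly which inequalities of the class define facets when there are no attached trees. It answers the first question for every $k$, with explicit coefficients (Corollary 4.2). For the triangle and the pentagon, it replaces the hypotheses of [7] by a necessary and sufficient one.
3. Theorem 4.3 concerns all facets of $P_{EC}(K_{2p+1})$, $p\ge4$. Their supports have at most $\lceil p/2\rceil$ components, and our class attains this bound.

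Section 2 collects some tools. Section 3 introduces the inequalities, and Section 4 treats suspended trees and the number of components. The facet proofs for the equicut polytope are in Section 5. Section 6 has some closing remarks.

## 2. Some preliminary results

We encode $\delta(U)$ by the sign vector $z$ with $z_v=-1$ on $U$ and $z_v=1$ elsewhere, so that $x_{uv}=(1-z_uz_v)/2$. By a *function* we mean an affine function of $x$. On cuts it has a unique expression
$$f=\text{const}+\sum_{uv\in E}f_{uv}z_uz_v .$$
We call the $f_{uv}$ its *coefficients*, and write $f(U)$ for its value on $\delta(U)$. It is *linear* if $f(\emptyset)=0$. It is a function *on* $W\subseteq V$ if $f_{uv}=0$ unless $u,v\in W$. Put
$$\eta=p(p+1)-x(E)=\tfrac14\Big(\big(\textstyle\sum_v z_v\big)^2-1\Big).$$

**Theorem 2.1** (Conforti, Rao and Sassano [3]). *The affine hull of $P_{EC}(K_{2p+1})$ is the hyperplane $\eta=0$.*

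The *roots* of a valid inequality $\Psi\ge0$ are the equicuts with $\Psi=0$. Theorem 2.1 gives the usual criterion.

**Lemma 2.2.** *Let $\Psi\ge0$ be valid for $P_{EC}(K_n)$, and suppose that the coefficients of $\Psi$ are not all equal. It defines a facet if and only if every function vanishing on its roots has the form $\lambda\Psi+\mu\eta$. In that case, each such function has equal coefficients on all edges outside the support of $\Psi$.*

The next lemma is immediate by subtraction.

**Lemma 2.3.** *If $f$ vanishes at $z$ and at the vector obtained by changing the sign of $z_v$, then $\sum_{u\ne v}f_{uv}z_u=0$. If $f$ vanishes at four sign vectors which differ only at $v$ and $w$, then $f_{vw}=0$.*

For a tree $T$ and a node $u\notin V(T)$, the suspended-tree function of [2, 7] is
$$\omega(T,u)=\sum_{v\in V(T)}(2-\deg_Tv)\,x_{uv}+x(E(T)).$$
A *subtree* of $T$ is a nonempty set of nodes inducing a connected subgraph.

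**Lemma 2.4.** (i) *If $u\notin U$, then $\frac12\omega(T,u)(U)$ is the number of components of the subgraph of $T$ induced by $U\cap V(T)$.*

(ii) *A linear function $f$ on $V(T)\cup\{u\}$ with $f(X)=0$ for all subtrees $X$ is zero.*

*Proof.* Part (i) is [7, Lemma 4.1]. For (ii), write $f(X)=\sum_{v\in X}\alpha_v+\sum_{\{v,w\}\subseteq X}\beta_{vw}$ for $X\subseteq V(T)$. Single nodes give $\alpha_v=0$. The path from $v$ to $w$ then gives $\beta_{vw}=0$, by induction on its length. ∎

## 3. Tree-block inequalities

Fix a tree $T$ on $t\ge3$ nodes and a node $u_0\notin V(T)$. We call $R=V(T)\cup\{u_0\}$ the *core*, and put $\tau_0=\frac12\omega(T,u_0)$. Two other kinds of structure will be used.

**Definition 3.1.** A *block* consists of a nonempty set $B\subseteq V\setminus R$, two distinct *terminals* $s,d\in R$, and a tree $T_B$ on $B\cup\{d\}$ in which $d$ is a leaf. Its function is
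$$\tau=\tfrac12\omega(T_B,s)-x_{sd}.$$

By Lemma 2.4, $\tau$ is a nonnegative integer on cuts. If $s,d\notin U$, it counts the components of $U\cap B$ in $T_B$. If $s\notin U$ and $d\in U$, it vanishes exactly when $U\cap V(T_B)$ is a subtree. When $T_B$ is a path, $2\tau=x(P)-x_{sd}$, where $P$ is a path from $s$ to $d$ with interior $B$.

**Definition 3.2.** A *chorded cycle of order* $k\ge1$ is the complete graph on a set $K\subseteq V\setminus R$, identified with $\mathbb Z_{2k+1}$, together with the Hamiltonian cycle $C$ whose edges are the pairs $\{a,a+k\}$. Its *range* is $\kappa=\min(k,p-k)$, and its function is
$$\sigma=\frac{2x(E(K))-(\kappa+2)\,x(C)+2k(\kappa+1-k)}{2\kappa}.$$

There are $2(p-k)\ge|R|\ge4$ nodes outside $K$. Hence $\kappa=1$ if $k=1$, and $\kappa\ge2$ otherwise.

Given a cut, let $S$ be the smaller of the two parts into which it divides $K$. Put $g=k-|S|$, and let $e$ be the number of edges of $C$ inside $S$. A subset of $K$ is *stable* if it contains no edge of $C$.

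**Lemma 3.3.** *On every cut,*
$$\sigma=\frac{g(\kappa+1-g)+(\kappa+2)e}{\kappa}. \tag{1}$$
*Suppose that $g\le\kappa$. Then $\sigma=0$ if $g=e=0$, and $\sigma=1$ if $e=0$ and $g\in\{1,\kappa\}$. In all other cases $\sigma>1$.*

*Proof.* Substitute $x(E(K))=k(k+1)-g(g+1)$ and $x(C)=2(k-g-e)$. For $1\le g\le\kappa$ we have $g(\kappa+1-g)\ge\kappa$, with equality exactly at the two ends. ∎

**Definition 3.4.** Let $r,\ell\ge1$ be integers. A *configuration* in $K_{2p+1}$ consists of a core, blocks $B_1,B_2,\dots$ with at most $\ell$ nodes each, and chorded cycles $K_1,\dots,K_c$ of orders $k_i$ and ranges $\kappa_i\le\ell$. Either list may be empty. The sets $R,B_j,K_i$ must be pairwise disjoint and satisfy
$$|A|+\sum_ik_i=p+1+\theta,\qquad\text{where } A=R\cup\bigcup_jB_j,\quad \theta=(r-1)\ell+1. \tag{2}$$
The associated *tree-block inequality* is
$$\Phi:=r\tau_0+\sum_{j\ge1}\tau_j+\sum_{i=1}^c\sigma_i\ \ge\ r. \tag{3}$$

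A block is *long* if it has $\ell$ nodes. The nodes outside $A$ and the $K_i$ are *free*, and $m$ denotes their number. Counting nodes gives
$$m+c=|A|-2\theta-1. \tag{4}$$

We call the chorded cycles and the free nodes the *pieces*, and give a free node order $0$. For a piece with node set $K$ and order $k$, put $\gamma(U)=k-|K\setminus U|$. On a chorded cycle, $\gamma=g$ if $\gamma\ge0$. On a free node, or a chorded cycle with $g=0$, we have $\gamma\in\{0,-1\}$. Summing over all pieces, (2) gives
$$|V\setminus U|=p+1+\theta-|U\cap A|-\sum_i\gamma_i(U). \tag{5}$$
In particular,
$$\delta(U)\text{ is an equicut}\iff |U\cap A|+\sum_i\gamma_i(U)\in\{\theta,\theta+1\}. \tag{6}$$

**Proposition 3.5.** *Consider a cut with shores of sizes $p-h$ and $p+1+h$, where $h\ge0$. Then $g_i\le\min(k_i,p-k_i+h)$ for all $i$. If $g_i\le\kappa_i$ for all $i$, then $\Phi\ge r-h$. In particular, (3) is valid for $P_{EC}(K_{2p+1})$.*

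*Proof.* Each shore has at least $p-h-2(p-k_i)$ nodes in $K_i$, which gives the bound on $g_i$.

Suppose that all $g_i\le\kappa_i$. Then every term of $\Phi$ is nonnegative. If the cut divides the core, $r\tau_0\ge r$. Otherwise take $U\cap R=\emptyset$. By (5),
$$\sum_j|U\cap B_j|+\sum_{i=1}^c\gamma_i\ \ge\ \theta-h\ >\ (r-h-1)\ell .$$
Each summand is at most $\ell$, so at least $r-h$ of them are positive. Each corresponding block or chorded cycle contributes at least $1$ to $\Phi$. ∎

We can now state the main theorem.

**Theorem 3.6.** *Suppose that a configuration satisfies one of the following conditions.*

(a) *$r=1$ and $T$ is not a star.*

(b) *$r\ge2$, and each core node is a terminal of at least $r+1$ long blocks, or of $r$ long blocks having the same pair of terminals.*

*Then (3) defines a facet of $P_{EC}(K_{2p+1})$ if and only if*
$$\kappa_i\le m+c+1\qquad(i=1,\dots,c). \tag{7}$$

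Under (b) there are at least $2r$ long blocks, so $|A|\ge2r\ell+4$. Then $m+c\ge2\ell+1$ by (4), and $p-k_i\ge|A|/2>\ell$. Thus, under (b), condition (7) always holds and $\kappa_i=k_i$.

To recover path-block-cycles, let $T$ be a path, so that $2\tau_0$ is the sum of the variables on a cycle $(s_1,d_1,\dots,s_b,d_b)$ with $b\ge2$. Attach to each pair $s_i,d_i$ exactly $r$ paths of length $q=\ell+1$. The variables $x_{s_id_i}$ cancel. What remains is the graph $\mathrm{PBC}(b,r,q)$ of [7]. In $2\Phi$, the set $E_1$ of path edges has weight $1$, and the set $E_r$ of edges $d_is_{i+1}$ has weight $r$. Condition (b) holds when $r\ge2$.

**Corollary 3.7.** *Let $b,r,q\ge2$. Take in $K_{2p+1}$ a graph $\mathrm{PBC}(b,r,q)$ and $c\ge0$ chorded cycles of orders $k_i\le q-1$, all node-disjoint, with*
$$b\big(r(q-1)+2\big)+\sum_ik_i=p+2+(r-1)(q-1).$$
*Then the following inequality defines a facet of $P_{EC}(K_{2p+1})$:*
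$$x(E_1)+r\,x(E_r)+\sum_{i=1}^c\frac{2x(E(K_i))-(k_i+2)x(C_i)}{k_i}\ \ge\ 2(r-c).$$

The case $c=0$ is [7, Theorem 3.4]. Triangles are allowed for all $q\ge2$, and chorded pentagons for all $q\ge3$.

Following [7], we pass to the cut polytope by adding a multiple of $\eta$. This uses the fact that $P_{EC}(K_{2p+1})$ is a facet of $P_C(K_{2p+1})$ [1].

**Theorem 3.8.** *Suppose that $r=1$ or that* (b) *holds. If (3) defines a facet of $P_{EC}(K_{2p+1})$, then*
$$x(E)-2\Phi\le p(p+1)-2r \tag{8}$$
*defines a facet of $P_C(K_{2p+1})$.*

*Proof.* For a cut as in Proposition 3.5, (8) reads $\Phi\ge r-h(h+1)/2$. This holds if all $g_i\le\kappa_i$.

Otherwise some $g_i>\kappa_i$. Then $h\ge1$ and $2\le\kappa_i=p-k_i<k_i$, so $r=1$. Since $K_i$ has more than half of the nodes, $i$ is unique and the other terms of $\Phi$ are nonnegative. From (1) and $g_i\le\kappa_i+h$ we get
$$\sigma_i\ge-\frac{(\kappa_i+h)(h-1)}{\kappa_i}\ge-\frac{(2+h)(h-1)}2=1-\frac{h(h+1)}2 .$$
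Hence (8) is valid.

The face defined by (8) is proper and contains a facet of $P_{EC}(K_{2p+1})$. It remains to find on it a cut that is not an equicut. Let $U$ consist of $r-1$ long blocks, all free nodes, and the complement of a stable $k_i$-set in each $K_i$. Then $h=1$ by (5), and $\Phi=r-1$. ∎

## 4. Suspended trees with chorded cycles

Now let $r=1$ and suppose that there are no blocks. The parameter $\ell$ plays no role. Condition (2) becomes $t+\sum_ik_i=p+1$, and (4) gives $m+c=t-2$. Here stars can be treated too, and the characterization is complete.

**Theorem 4.1.** *Let $T$ have $t\ge3$ nodes. Let $K_1,\dots,K_c$ be disjoint chorded cycles outside the core, with $t+\sum_ik_i=p+1$. The inequality $\tau_0+\sum_i\sigma_i\ge1$ defines a facet of $P_{EC}(K_{2p+1})$ if and only if*

(i) *$\kappa_i\le t-1$ for all $i$, and*

(ii) *$T$ is not a star, or $2\le\kappa_i\le t-2$ for at least two indices $i$.*

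For $c=1$, condition (i) always holds, because $t-1=p-k_1$.

**Corollary 4.2.** *Let $k\ge1$, $p\ge k+2$ and $\kappa=\min(k,p-k)$. Let $T$ be a tree on $p+1-k$ nodes, and $(K,C)$ a chorded cycle of order $k$ outside the core. Then*
$$\kappa\,\omega(T,u_0)+2x(E(K)\setminus C)-\kappa\,x(C)\ \ge\ 2(k-1)(k-\kappa) \tag{9}$$
*defines a facet of $P_{EC}(K_{2p+1})$ if and only if $T$ is not a star.*

Every edge of $K$ has a nonzero coefficient in (9). The support is therefore a suspended tree together with a complete graph on $2k+1$ nodes, as proposed in [7]. The right-hand side is zero whenever $k\le p/2$.

For $k=1$, (9) is the inequality with a triangle of [7, Theorem 4.5], proved there for $p\ge5$. For $k=2$, it is twice the inequality with a chorded pentagon of [7, Theorem 4.7]. That theorem assumes $p\ge6$, and that the deletion of any node of $T$ leaves a component with at least three nodes. Corollary 4.2 shows that in both cases only stars have to be excluded.

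Next take a path for $T$ and all $k_i=1$. If $\Gamma$ is a cycle on $p+2-c\ge5$ nodes and $\Delta_1,\dots,\Delta_c$ are triangles, all node-disjoint, then
$$x(\Gamma)-\sum_{i=1}^cx(\Delta_i)\ \ge\ 2-2c \tag{10}$$
defines a facet with planar support. These facets are extremal in the following sense.

**Theorem 4.3.** *Let $p\ge4$. The support of any facet-defining inequality of $P_{EC}(K_{2p+1})$ has at most $\lceil p/2\rceil$ connected components. Every number of components from $1$ to $\lceil p/2\rceil$ occurs for a facet of the form (10).*

## 5. Proofs

We first prove Theorem 3.6 without chorded cycles. The general case is reduced to this one by shrinking each chorded cycle to a node, a signed version of the collapsing operation of [5]. We start with the lemmas for this reduction.

In a chorded cycle of order $k$, the *intervals* $I_a=\{a+1,\dots,a+k\}$ are stable. Let $z^a\in\{\pm1\}^K$ equal $-1$ exactly on $I_a$. Its entries add up to $1$. Since $z^a+z^{a+k}$ is twice the unit vector at $a$, the vectors $z^a$ form a basis of $\mathbb R^K$. A cut is *basic* on $K$ if it restricts to some $\pm z^a$; then $\sigma=0$.

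We shall also use the following function on $K$:
$$F=\frac{k(k+1)-x(E(K))}2-\Big(k-\frac{x(C)}2\Big)=\binom g2-e. \tag{11}$$

**Lemma 5.1.** *Let $f$ be a function on $K$. If $f$ vanishes on the intervals and on the stable sets of sizes $k-1$ and $k-\kappa$, then $f=0$.*

*Proof.* For $k=1$ these sets give all cuts. Let $k\ge2$.

Take $\alpha_1,\alpha_2,\alpha_3\in\{1,\dots,k\}$ with sum $2k+1$. Every node lies in one or two of the intervals $I_a$, $I_{a+\alpha_1}$, $I_{a+\alpha_1+\alpha_2}$. Hence
$$z^a+z^{a+\alpha_1}+z^{a+\alpha_1+\alpha_2} \tag{12}$$
is a sign vector. Its entries add up to $3$, so $k-1$ of them are negative. Two nodes with negative entries lie in a common interval. Thus (12) comes from a stable set of size $k-1$.

Every function on $K$ can be written as $z^{\mathsf T}Qz$ with $Q$ symmetric. The zero function corresponds to the diagonal matrices of trace zero, which form a space of dimension $2k$. Let $\mathcal Q$ be the space of symmetric matrices whose quadratic form vanishes on all $z^a$ and all vectors (12). A matrix $Q\in\mathcal Q$ is determined by the numbers $q_\alpha(a)=(z^a)^{\mathsf T}Qz^{a+\alpha}$, $1\le\alpha\le k$, and these satisfy
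$$q_{\alpha_1}(a)+q_{\alpha_2}(a+\alpha_1)+q_{\alpha_3}(a+\alpha_1+\alpha_2)=0 .$$

Suppose that $q_k(a)=0$ for all $a$. Applying the relation twice with $\alpha_3=k$ gives
$$q_\alpha(a)=-q_{k+1-\alpha}(a+\alpha)=q_\alpha(a+k+1).$$
As $k+1$ is prime to $2k+1$, each $q_\alpha$ is constant. Put $u_j=q_{k-j}$ for $0\le j\le k-1$. Then $u_0=0$, and $u_i+u_j+u_l=0$ whenever $i+j+l=k-1$. The triples $(j,1,k-2-j)$ and $(j+1,0,k-2-j)$ give $u_{j+1}=u_j+u_1$. The triple $(k-1,0,0)$ gives $u_{k-1}=0$. So all $u_j$ vanish, and $Q=0$.

It follows that $\dim\mathcal Q\le2k+1$. The functions represented by $\mathcal Q$ therefore form a space of dimension at most one. This space contains $f$ and $F$. On a stable set of size $k-\kappa$ we have $F=\binom\kappa2\ne0$ and $f=0$. Hence $f=0$. ∎

**Lemma 5.2.** *Let $f$ be a function on a node set containing the disjoint chorded cycles $K_1,\dots,K_c$. Suppose that $f$ vanishes on every cut that is basic on all $K_i$. Then $f=\sum_if_i$, where $f_i$ is a function on $K_i$ vanishing on its basic cuts.*

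*Proof.* Choose a basis vector $\zeta_i=z^{a_i}$ on each $K_i$, and substitute $z|_{K_i}=\varepsilon_i\zeta_i$. The result vanishes for all signs $\varepsilon_i$ and all signs on the other nodes, so its coefficients vanish. For $u,v$ outside the chorded cycles and $i\ne j$, this says
$$f_{uv}=0,\qquad\sum_{w\in K_i}f_{uw}\zeta_i(w)=0,\qquad\sum_{w\in K_i,\,w'\in K_j}f_{ww'}\zeta_i(w)\zeta_j(w')=0 .$$
The $\zeta_i$ run independently through bases, so all these coefficients of $f$ are zero. Thus $f=\sum_if_i$ with $f_i$ on $K_i$. Each $f_i$ is constant on its basic cuts, and the constants add up to zero. Subtract them. ∎

**Lemma 5.3.** *Consider a configuration with at least $r-1$ long blocks which satisfies (7). If a sum $\sum_if_i$ as in Lemma 5.2 vanishes on the roots of (3), then every $f_i$ is zero.*

*Proof.* Fix $i$ and $g\in\{1,\kappa_i\}$, and let $S\subseteq K_i$ be stable of size $k_i-g$. Choose $U$ so that $U\cap A$ is the union of $r-1$ long blocks, $K_i\setminus U=S$, and the cut is basic on the other chorded cycles. Give $\gamma=-1$ to exactly $\max(g-2,0)$ of the other $m+c-1$ pieces, which is possible by (7).

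By (6) this is an equicut, and $\Phi=(r-1)+1$ on it. Hence $f_i(S)=0$, and Lemma 5.1 applies. ∎

We turn to the blocks. A *split* is a bipartition $(X,R\setminus X)$ of the core in which $X$ is a subtree of $T$. It is *wide* if both sides have at least two nodes. It *opens* a block if it separates the two terminals. To *place* a block is to put all its nodes on a side containing one of its terminals; its function then vanishes.

**Lemma 5.4.** *Assume* (a) *or* (b).

(i) *Every block is opened by some wide split.*

(ii) *Given a split and a block, the other blocks can be placed so that each side receives at least $r-1$ long ones.*

(iii) *Any two blocks are opened by a common split for which the other blocks can be placed so that each side receives at least $r-1$ long ones.*

(iv) *Under* (b), *given a split, all blocks can be placed so that each side receives at least $r$ long ones.*

*Proof.* For (i), let $X$ consist of the two ends of an edge of $T$ having exactly one terminal as an end. Such an edge exists because $t\ge3$.

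Next we find a split opening two blocks with terminal pairs $P$ and $P'$.

* If $P=P'$, take a wide one.
* If $P\cap P'=\{v\}$, take $X=\{v\}$ when $v\ne u_0$, and $X=V(T)$ when $v=u_0$.
* If $P\cap P'=\emptyset$, take for $X$ a shortest path of $T$ from $P\setminus\{u_0\}$ to $P'\setminus\{u_0\}$.

This finishes case (a). Assume (b). Suppose that a family of at least $2\rho$ blocks has, for each side, at least $\rho$ members with a terminal on that side. Then the family can be placed with at least $\rho$ members on each side, since opened blocks may go to either side. There are at least $2r$ long blocks, and each core node is a terminal of at least $r$ of them. This proves (ii) and (iv). It also proves (iii) unless both given blocks are long.

In that case it suffices to show that each side $Y$ of the chosen split contains a terminal of at least $r+1$ long blocks. Suppose that $|Y|\ge2$. Let $\alpha$ long blocks have both terminals in $Y$, and let $\beta$ have exactly one. Then $2\alpha+\beta\ge2r$ and $\beta\ge2$, so $\alpha+\beta\ge r+1$. If $Y=\{v\}$, then $P\ne P'$ and $v\in P\cap P'$, and the claim follows from (b). ∎

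**Proof of Theorem 3.6.** The function $\Phi$ has a nonzero coefficient inside $A$. It also has a zero one there. If there is a block, take an edge from it to a core node that is not one of its terminals. Otherwise take two nonadjacent nodes of $T$. So Lemma 2.2 applies.

*Sufficiency when $c=0$.* Now $|A|=p+1+\theta$, and $m\ge2$ by (4). A bipartition of $A$ extends to an equicut whenever both parts have at least $\theta$ nodes.

Call a bipartition of $A$ *regular* if it induces a split and $\tau_j=0$ for every block. Then $\Phi=r$. For an opened block, the *states* with $\tau_j=0$ are those in which the side of $d_j$ meets $T_{B_j}$ in a subtree. For every $v\in B_j$, two of these states differ only at $v$: take the path from $d_j$ to $v$, with and without $v$.

Let $f$ vanish on all roots. We reduce $f$ to zero by subtracting multiples of $\eta$ and $\Phi-r$.

*Step 1: edges at free nodes.* Fix a free node $u$, and put $b_v=f_{uv}$. Call a regular bipartition *roomy* if both parts have at least $\theta+1$ nodes, and hence at most $p$. It extends to a partition of $V\setminus\{u\}$ into two $p$-sets. For each such extension, $u$ may join either side, so Lemma 2.3 gives
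$$\sum_{v\ne u}b_vz_v=0. \tag{13}$$

Suppose that two roomy bipartitions differ only at $v$, and let $w\ne u$ be free. Use the remaining free nodes to extend the two parts of $A\setminus\{v\}$ to sets of size $p-1$. Put $v$ and $w$ on opposite sides, in both ways. Then (13) gives $b_v=b_w$.

By Lemma 5.4(i) and (ii), this applies to every node $v$ of a block. If there are no blocks, then (a) holds and $t\ge4$, so it applies to an end $v$ of a three-node path of $T$. Hence $b$ takes a single value $\mu_u$ outside the core.

Put $b'=b-\mu_u$ and $\beta=\frac12b'(R)$. By (13), $b'(X)=\beta$ for every subtree $X$ whose split extends to a roomy bipartition.

* Under (b), all subtrees qualify, by Lemma 5.4(iv). Nodes and edges of $T$ give $2\beta=\beta$, so $\beta=0$ and $b'=0$ on $T$.
* Under (a), the subtrees with two or three nodes qualify. The tree contains a path on four nodes. Comparing its subpaths with two and three nodes gives $b'=0$ on this path, so $\beta=0$. The edges of $T$ then give $b'=0$ on $T$.

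In both cases $b'(R)=0$, so $b'_{u_0}=0$ as well. Thus $f_{uv}=\mu_u$ for all $v\ne u$. The edges between free nodes show that $\mu_u$ does not depend on $u$. After subtracting a multiple of $\eta$, $f$ is a function on $A$. It vanishes on every regular bipartition whose parts have at least $\theta$ nodes.

*Step 2: edges between blocks.* Let $v$ and $w$ lie in different blocks. Take the split and placement of Lemma 5.4(iii). Whatever the states of these two blocks, each side has at least $1+(r-1)\ell=\theta$ nodes. We may therefore change the signs of $v$ and $w$ independently. By Lemma 2.3, $f_{vw}=0$.

*Step 3: edges from a block to the core.* Let $v$ lie in a block with terminals $s,d$. Fix two states of this block which differ only at $v$. Take any split opening the block, choose signs with $z_s=1$, and place the other blocks as in Lemma 5.4(ii). By Lemma 2.3 and Step 2, the sum
$$\sum_{w\in R\setminus\{s,d\}}f_{vw}z_w$$
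is the same for all these splits.

For $w\in V(T)\setminus\{s,d\}$, let $X$ be a shortest path of $T$ from $\{s,d\}\cap V(T)$ to $w$. The splits given by $X$ and $X\setminus\{w\}$ both open the block, so $f_{vw}=0$. If $u_0\notin\{s,d\}$, the splits given by $\{s\}$ and $\{d\}$ have opposite values of $z_{u_0}$. Hence $f_{vu_0}=0$ too.

*Step 4: the core.* We can now write $f=f_0+\sum_jf_j$, where $f_0$ is a function on $R$ and $f_j$ is a linear function on $B_j\cup\{s_j,d_j\}$. By Lemma 5.4(ii), $f_j$ takes the same value on all states of the opened block. Moving a multiple of $x_{s_jd_j}$ from $f_j$ to $f_0$, we make this value zero. Then $f_j$ vanishes wherever $\tau_j$ does.

Every split extends to a regular bipartition whose parts have at least $\theta$ nodes. Therefore $f_0$ vanishes on all splits. By Lemma 2.4(ii), $f_0+f_0(\emptyset)(\tau_0-1)=0$. Subtracting a multiple of $\Phi-r$, we get $f_0=0$. The $f_j$ remain linear and still vanish wherever $\tau_j$ does.

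*Step 5: the blocks.* Fix a block $B_j$ and a set $I$ of $r-1$ other long blocks. Let $U\cap A$ consist of these blocks and a subtree $X$ of $T_{B_j}$ contained in $B_j$. This set has at least $\theta$ nodes. So has its complement in $A$, which contains the core and, under (b), at least $r$ long blocks. Since $\Phi=r$ here,
$$f_j(X)+\sum_{i\in I}f_i(B_i)=0 .$$
Thus $f_j$ takes a constant value $\beta_j$ on these subtrees $X$, which include $B_j$. The function $f_j-\beta_j\tau_j$ vanishes on all subtrees of $T_{B_j}$, so it is zero by Lemma 2.4(ii).

Moreover $\beta_j+\sum_{i\in I}\beta_i=0$. For $r=1$ this says $\beta_j=0$. For $r\ge2$ there are more than $r$ long blocks, and any $r$ of them have sum zero. So $\beta_i=0$ for the long blocks, and then for all blocks. Hence $f=0$.

*Sufficiency when $c\ge1$.* Replace each $K_i$ by one free node. This gives a configuration without chorded cycles, with $p'=p-\sum_ik_i$. We have shown that its inequality $\Phi'\ge r$ defines a facet.

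Choose basis vectors $\zeta=(\zeta_1,\dots,\zeta_c)$ as in Lemma 5.2. Substitute $z|_{K_i}=\varepsilon_i\zeta_i$, where $\varepsilon_i$ is the sign of the new node. This preserves $\sum_vz_v$, and turns $\Phi$ into $\Phi'$ and $\eta$ into the corresponding function $\eta'$. So if $f$ vanishes on the roots of (3), the substitution turns $f$ into
$$\lambda_\zeta(\Phi'-r)+\mu_\zeta\eta' .$$

The substitution does not affect the coefficients inside $A$, where $\Phi$ has both a zero and a nonzero coefficient. Hence $\lambda_\zeta=\lambda$ and $\mu_\zeta=\mu$ do not depend on $\zeta$. The function $f-\lambda(\Phi-r)-\mu\eta$ thus vanishes on every cut that is basic on all $K_i$. By Lemmas 5.2 and 5.3 it is zero.

*Necessity.* Suppose that $\kappa_i>m+c+1$. Then (b) fails, so $r=\theta=1$. Every root has $\sigma_i\le1$, hence $e_i=0$ and $g_i\in\{0,1,\kappa_i\}$.

If $g_i=\kappa_i$, all other terms of $\Phi$ vanish. We may then take $U\cap A=\emptyset$, and the other $m+c-1$ pieces have $\gamma\in\{0,-1\}$. By (6), $\gamma_i$ is positive and $\kappa_i=\gamma_i\le2+(m+c-1)$, a contradiction.

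So the function $F_i$ of (11) vanishes on all roots. It is nonzero since $k_i\ge2$, and its coefficients inside $A$ are all zero. Hence it is not a combination of $\Phi-r$ and $\eta$. ∎

**Proof of Theorem 4.1.** Condition (i) is (7), and the necessity argument above did not use the shape of $T$. By Theorem 3.6, we may therefore assume that (i) holds and that $T$ is a star, with centre $w$ and leaf set $L$. There are $t-2$ pieces.

Always take $u_0\notin U$, and put $y_v=x_{u_0v}$. Functions are then the multilinear polynomials of degree at most two in $y$, and
$$\tau_0-1=(1-y_w)\Big(\sum_{v\in L}y_v-1\Big). \tag{14}$$

*Suppose that* (ii) *fails.* Choose a piece, and number it $1$, so that every other chorded cycle has range $1$ or $t-1$. Consider
$$\varphi=(1-y_w)\gamma_1-\big(k_1-\tfrac12x(C_1)\big).$$
The last bracket equals $g_1+e_1$, and is omitted if the piece is a free node. On a root, one of $\tau_0,\sigma_1,\dots$ equals $1$ and the others vanish. We use (6) in each case.

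* Let $\tau_0=1$. Either $w\in U$, or $U\cap V(T)$ is a single leaf and all $\gamma_i=0$. So $\varphi=0$.
* Let $\sigma_j=1$. Then $U\cap V(T)=\emptyset$, $e_j=0$ and $\gamma_j=g_j\ge1$. If $j=1$, then $\varphi=0$. If $j\ne1$ and $g_j=1$, then $\gamma_1=0$ and $\varphi=0$. Otherwise $g_j=t-1$, all $t-3$ other pieces have $\gamma=-1$, and $\varphi=-1$.

Hence $\binom{t-1}2\varphi+\sum_{j\ne1}F_j$ vanishes on all roots, where the sum is over chorded cycles. Its coefficients between $w$ and piece $1$ are nonzero, while those between $L$ and piece $1$ are zero. By Lemma 2.2, the inequality does not define a facet.

*Suppose that* (ii) *holds,* and let $f$ vanish on all roots. Substitute $z_w=-z_{u_0}$ and $z|_{K_i}=\varepsilon_i\zeta_i$. The result is $Q(z')+z_{u_0}M(z')$, where $z'$ lists the $2t-3$ signs of the leaves and pieces, $Q$ is a function, and $M$ is a linear form in $z'$.

Every $z'$ with sum $\pm1$ gives a root, for either value of $z_{u_0}$. So $Q$ and $M$ vanish on these vectors. Thus $M=0$, and by Theorem 2.1, $Q$ is a multiple of the image of $\eta$. The factor can be read from an edge between two leaves, so it does not depend on $\zeta$. Subtract this multiple of $\eta$ from $f$, and apply Lemma 5.2 to the restriction of $f$ to $y_w=1$. We obtain
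$$f=\sum_if_i+(1-y_w)\Lambda,$$
where the $f_i$ are as in Lemma 5.2 and $\Lambda$ has degree at most one in the $y_v$, $v\ne w$.

Consider the roots in which $U\cap V(T)$ is one leaf, each $K_i\setminus U$ is an interval, and $U$ contains all free nodes. The polynomial $\Lambda$ vanishes on them. So its coefficients are equal on $L$. Comparing consecutive intervals shows that they are also equal along each $C_i$. Therefore
$$\Lambda=\alpha\Big(\sum_{v\in L}y_v-1\Big)+\sum_j\lambda_j\gamma_j,$$
with the last sum over all pieces. By (14), subtracting $\alpha(\Phi-1)$ lets us assume that $\alpha=0$.

Let $2\le\kappa_i\le t-2$. Take $U\cap V(T)=\emptyset$, let $K_i\setminus U$ be stable of size $k_i-\kappa_i$, and let the cut be basic on the other chorded cycles. This is a root whenever $\kappa_i-2$ or $\kappa_i-1$ of the other $t-3$ pieces have $\gamma=-1$. For any piece $j\ne i$, two such roots differ only by reversing that piece. Hence $\lambda_j=0$.

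There are two choices of $i$, so all $\lambda_j$ vanish. Lemma 5.3 now gives $f=0$. ∎

**Proof of Theorem 4.3.** For $0\le c\le\lceil p/2\rceil-1$, the graphs in (10) use $p+2+2c\le2p+1$ nodes, and $\Gamma$ has at least five nodes. This gives all the stated numbers of components.

Now let $ax\ge a_0$ define a facet whose support has components $H_1,\dots,H_\nu$. Since $\lceil p/2\rceil\ge2$, we may assume that $\nu\ge3$. It suffices to prove that $n\ge4\nu-1$. By Lemma 2.2, no nonzero function on a single component vanishes on all roots.

*No component is a single edge $uv$.* If $a_{uv}>0$, no root separates $u$ and $v$: moving the one in the larger shore would give an equicut of smaller value. So $x_{uv}$ vanishes on all roots, which is impossible.

If $a_{uv}<0$, then for the same reason no root has both $u$ and $v$ in its larger shore. Hence
$$(z_u+z_v)\sum_{w\in V}z_w+1+z_uz_v$$
vanishes on all roots. It has coefficient $1$ on an edge from $u$ to another component, and $0$ on an edge between two other components. This contradicts Lemma 2.2.

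Thus every component has at least three nodes. If at most one has exactly three, then $n\ge4\nu-1$. So suppose that $H_1$ and $H_2$ both have three nodes.

*Some cut of value less than $a_0$ divides $H_1$ or $H_2$.* Take distinct $u,u'\in V(H_1)$ and distinct $v,v'\in V(H_2)$. The function $(z_u-z_{u'})(z_v-z_{v'})$ has coefficients $1$ and $-1$ outside the support. By Lemma 2.2 it is nonzero on some root $z^*$. This root divides both $H_1$ and $H_2$.

Let $a^i$ be the part of $ax$ supported on $H_i$, and let $\mu_i$ be its minimum over all cuts. We have $a_0>\sum_i\mu_i$, since otherwise $a^1-\mu_1$ would vanish on all roots. The nonnegative numbers $a^i(z^*)-\mu_i$ add up to $a_0-\sum_i\mu_i$. So one of the first two, say the first, is smaller than this total. Keep $z^*$ on $H_1$, and take minimizing signs on every other component. This gives a cut of value less than $a_0$ that divides $H_1$.

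*Counting nodes.* For this cut, call $|\sum_{v\in V(H_i)}z_v|$ the *imbalance* of $H_i$. The imbalance of $H_1$ is $1$. Give imbalance $1$ also to each node outside the support, and list all imbalances as $b_1\le\dots\le b_N$. Their sum is odd. Reversing a whole component, or a node outside the support, does not change the value of the cut. By validity, no sum $\pm b_1\pm\dots\pm b_N$ equals $\pm1$.

Suppose that $b_j\le2+\sum_{i<j}b_i$ for all $j$. By induction on $j$, the sums $\pm1\pm b_1\pm\dots\pm b_j$ then take every value of the right parity between their minimum and their maximum. For $j=N$ they take the value $0$, a contradiction. So for some $j$,
$$b_j\ge3+\sum_{i<j}b_i .$$

All terms equal to $1$ precede $b_j$, including that of $H_1$. Hence $b_j\ge4$, and every later term belongs to a component with at least four nodes. For an earlier component, the number of nodes plus the imbalance is even and at least three, hence at least four. The component of $b_j$ has at least $3+\sum_{i<j}b_i$ nodes. Adding these bounds gives $n\ge4(\nu-1)+3$. ∎

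## 6. Concluding remarks

Path-block-cycles and suspended trees belong to one class of facets, and within the limits of Theorem 3.6 both can be combined with several chorded cycles. By a lemma of [3], quoted as [7, Lemma 2.2], these inequalities also define facets of the equicut polytope of every spanning subgraph of $K_{2p+1}$ containing their support. Thus (10) gives facets with $\lceil p/2\rceil$ components for planar graphs.

The support does not determine the inequality. For a tree $T$ on $p+1-k$ nodes which is not a star,
$$\omega(T,u_0)-x(E(K))\ge2-k(k+1)$$
also defines a facet. The proof is the same, with $\sigma=g(g+1)/2$ and with Theorem 2.1 in place of Lemma 5.1, because every cut of $K$ with $g\le1$ then extends to a root. This family agrees with (9) for $k=1$, but it does not contain the chorded pentagon inequality.

Two questions remain. For $r\ge2$, we have shown only that condition (b) is sufficient, and it would be of interest to know exactly which patterns of terminals give facets. We have also not studied the separation problem for (3), even in the special case (10).
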